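\documentclass[peerreview,a4paper,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\sloppy
\title{Continuity of Error Probabilities and Error Exponents in the Noisiness Metric, Uniformly over Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the continuity of the probability of error in the noisiness metric can be made uniform over all codes of blocklength $n$. At a discrete memoryless channel with positive entries and distinct rows, we show that the Lipschitz constant lies between the orders $\sqrt n$ and $\sqrt n\log n$. The logarithm is necessary if one row is a mixture of the others and non-uniform priors are allowed. At every channel with a zero entry or two equal rows, the order is $n$. We also show that the error exponents of all codes are equicontinuous at a channel if and only if its zero-error capacity is zero. The modulus is then $O(\log\log\frac1\delta/\log\frac1\delta)$, and a Z-channel attains this order. For binary-input channels with a zero entry and overlapping rows, we find the exact H\"older exponent. It is a Chernoff parameter of the channel, and it takes every value in $[0,\frac12]$.
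\end{abstract}

\section{Introduction}

Let $W$ be a discrete memoryless channel and let $\C$ be a code of blocklength $n$. Nasser proved in \cite{NasserCont} that the probability of error of $\C$ is continuous in $W$ for the noisiness metric of \cite{NasserTop}, which compares channels with a common input alphabet and arbitrary finite output alphabets. He proved the same for the optimal probability of error at a given blocklength and code size. These results fix the blocklength and give no modulus of continuity. Changing the channel uses one at a time shows that $n$ is a Lipschitz constant. We know of no better bound in this metric.

More is known if the output alphabet is fixed and the transition probabilities stay away from zero. The probability of any event then has slope $O(\sqrt n)$, by a Cauchy--Schwarz argument that goes back to Moore and Shannon \cite{MooreShannon}. Chen and Cao \cite{ChenCao} recently analyzed perturbations of size $n^{-1/2}$ in this setting for random codebooks. Bounds in the other direction, which force a steep threshold for linear codes of large minimum distance, were given in \cite{TillichZemor} and \cite{PSW}.

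The bound on the slope of events fails in the noisiness metric, because a nearby channel can have new outputs. The channel that reveals its input with probability $\delta$, and otherwise acts as $W$, is within distance $\delta$ of $W$. The event that some symbol is revealed has slope $n$ at $\delta=0$.

We show that the error probability of an optimal decoder can be much less sensitive than this (Theorem \ref{theLip}). If $W$ has positive entries and distinct rows, the Lipschitz constant at $W$ is $O(\sqrt n\log n)$ for all codes and all priors, and no bound of order below $\sqrt n$ is possible. If, in addition, one row is a mixture of the others, we construct non-uniform priors that attain the order $\sqrt n\log n$. If $W$ has a zero entry or two equal rows, explicit codes attain the order $n$. This determines the power of $n$ at every channel.

An additive bound says little about an exponentially small error probability, so we also consider error exponents. Girardi et al.\ \cite{Girardi} showed that the reliability function is not robust when a noiseless channel is replaced by an almost i.i.d.\ one. With feedback and fixed alphabets, continuity of the reliability function under a support condition appears in \cite[Cor.~15.1]{Feedback}. We have not found sharp moduli that hold for all codes.

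We prove that the error exponents of all codes are equicontinuous exactly at the channels whose zero-error capacity is zero, and we find the worst modulus among these channels (Theorem \ref{theExp}). For binary-input channels with a zero entry and overlapping rows, we find the H\"older exponent at each channel (Theorem \ref{theBin}). Codes with two codewords are already the worst case for this exponent.

Section II collects the preliminaries. Section III treats the probability of error, and Section IV treats error exponents. Section V is devoted to binary-input channels. The longer proofs are in the appendices.

\section{Preliminaries}

\subsection{Channels}

All channels have the same input alphabet $\X$, of size $q\geq2$, and a finite output alphabet. Outputs that no input can produce are discarded. Logarithms are natural.

The \emph{rows} of $W$ are the distributions $W(\cdot|x)$. We write $\Y$ for the output alphabet of $W$, and $w$ for its smallest nonzero entry. We say that $W$ is:
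\begin{itemize}
\item \emph{positive} if it has no zero entry;
\item \emph{regular} if it is positive and its rows are distinct;
\item \emph{overlapping} if the supports of any two rows intersect. This is equivalent to the zero-error capacity being zero \cite{ShannonZero}.
\end{itemize}

The noiseless channel is denoted by $\mathrm{Id}$, and the channel with a single output by $\mathrm{N}$. The \emph{interpolation} $[tV,(1-t)W]$ acts as $V$ with probability $t$ and as $W$ otherwise, and tells the receiver which case occurred.

For a nonnegative vector $a$, let $a_{(1)}\geq a_{(2)}$ be its two largest entries, and put
$$r(a)=\|a\|_1-a_{(1)}=\min_j\sum_{k\neq j}a_k.$$
The function $r$ is nondecreasing in each entry. Unless stated otherwise, constants depend only on $W$.

\subsection{The noisiness metric}

For a distribution $p$ on $[m]\times\X$, let $P_c(p,W)=\sum_y\max_u\sum_xp(u,x)W(y|x)$. The \emph{noisiness distance} \cite{NasserTop} is
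$$d(W,V)=\sup_{m\geq1,\;p}|P_c(p,W)-P_c(p,V)|.$$
The definition gives $d(W,[tV,(1-t)W])=t\,d(W,V)\leq t$. If $W$ and $V$ have the same output alphabet, then $d(W,V)\leq\max_x\|W(\cdot|x)-V(\cdot|x)\|_{TV}$.

For $a\in\mathbb{R}_+^{\X}$, define $\phi_W(a)=\sum_y\max_xa_xW(y|x)$. Taking $u=x$ in the definition of $d$, we get
\begin{equation}\label{eqPhi}
|\phi_V(a)-\phi_W(a)|\leq\|a\|_1\,d(W,V).
\end{equation}
The next lemma removes the largest entry of $a$ from this bound.

\begin{mylem}\label{lemLocal}
For all channels $W,V$ and all $a\in\mathbb{R}_+^{\X}$,
$$\phi_V(a)-\phi_W(a)\leq\frac qw\,a_{(2)}\,d(W,V).$$
If $W$ is positive, the same bound holds for $|\phi_V(a)-\phi_W(a)|$.
\end{mylem}
\begin{proof}
If $a_{(1)}\leq a_{(2)}/w$, both claims follow from \eqref{eqPhi}. Otherwise, let $x_1$ be the index of the largest entry, and obtain $b$ from $a$ by lowering this entry to $a_{(2)}/w$. Then
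$$\phi_V(a)\leq\phi_V(b)+a_{x_1}-b_{x_1}.$$
For $W$ this is an equality, because $x_1$ attains the maximum for both $a$ and $b$ at every output that it can produce. Applying \eqref{eqPhi} to $b$ gives the first claim. If $W$ is positive, we also have $\phi_W(a)=a_{(1)}\leq\phi_V(a)$.
\end{proof}

We also need a form of Le Cam's randomization criterion \cite{Torgersen}.

\begin{mylem}\label{lemSim}
For every $V$, there is a stochastic matrix $T$ from the outputs of $V$ to $\Y$ such that $(T\circ V)(y|x)\leq W(y|x)+|\Y|\,d(W,V)$ for all $x,y$.
\end{mylem}
\begin{proof}
Let $p$ range over the distributions on $\Y\times\X$. By the minimax theorem,
$$\min_T\max_{x,y}\big(W(y|x)-(T\circ V)(y|x)\big)=\max_p\Big(\sum_{x,y}p(y,x)W(y|x)-P_c(p,V)\Big).$$
The last sum is at most $P_c(p,W)$. Hence some $T$ satisfies $T\circ V\geq W-d(W,V)$ entrywise. The claim follows because all rows sum to one.
\end{proof}

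\subsection{Error probabilities}

Let $p$ be a prior on $\X^n$ and let $U_1,\ldots,U_n$ be channels. Write $y_{-i}$ for the word $y$ without its $i$th letter, and define
$$L_c(y)=p(c)\prod_jU_j(y_j|c_j),\qquad \ell^i_c(y_{-i})=p(c)\prod_{j\neq i}U_j(y_j|c_j),\qquad a^i_x(y_{-i})=\max_{c:\,c_i=x}\ell^i_c(y_{-i}).$$
Note that $\sum_{y_{-i}}\|a^i\|_1\leq\sum_{y_{-i}}\|\ell^i\|_1=1$. For every $i$, the error probability of the MAP decoder is
\begin{equation}\label{eqPe}
P_e(p,U_1\otimes\cdots\otimes U_n)=\sum_yr(L(y))=\sum_{y_{-i}}\big(\|\ell^i\|_1-\phi_{U_i}(a^i)\big).
\end{equation}
We write $W^n$ for $n$ independent uses of $W$. If $p$ is uniform on a code $\C\subset\X^n$, then $P_e(p,W^n)$ is the ML error probability $P_{e,\C}(W)$. Its minimum over codes of size $M$ is $P_{e,n,M}(W)$.

Take $U_j=[t_jV,(1-t_j)W]$. By \eqref{eqPe}, the error probability is affine in each $t_j$ separately. Setting all $t_j$ equal to $t$ gives
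\begin{equation}\label{eqDer}
\frac{d}{dt}P_e\big(p,[tV,(1-t)W]^n\big)=\sum_{i=1}^n\sum_{y_{-i}}\big(\phi_W(a^i)-\phi_V(a^i)\big),
\end{equation}
where $a^i$ is computed with the interpolated channel. Together with \eqref{eqPhi}, this yields
\begin{equation}\label{eqTrivial}
|P_e(p,V^n)-P_e(p,W^n)|\leq n\,d(W,V).
\end{equation}

\subsection{Two classical results}

\emph{The coding theorem and its strong converse} \cite{Strassen,PPV}. Let $C>0$ be the capacity of $W$. There is a constant $A>0$ with the following properties for all $k\geq1$. If $\log M\leq kC-A\sqrt k$, then $P_{e,k,M}(W)\leq\frac14$. If $\log M\geq kC+A\sqrt k$, then every encoding of $M$ equiprobable messages into $\X^k$ has error probability at least $\frac78$.

\emph{Chernoff's theorem} \cite{Chernoff,SGB}. Let $P,Q$ be distributions on a finite set whose supports intersect. The optimal error probability for deciding between two equiprobable hypotheses $P^k$ and $Q^k$ is
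$$\Big(\min_{0\leq t\leq1}\;\sum_{y:\,P(y)Q(y)>0}P(y)^tQ(y)^{1-t}\Big)^ke^{o(k)}.$$

\section{Continuity of the error probability}

Define the Lipschitz constant at $W$ for blocklength $n$ as
$$\Lambda_n(W)=\sup_{V:\,d(W,V)>0}\;\sup_p\frac{|P_e(p,V^n)-P_e(p,W^n)|}{d(W,V)}.$$
Let $\Lambda_n^{\rm code}(W)$ be the same quantity with $p$ restricted to uniform priors on codes. Let $\Lambda_n^{\rm opt}(W)$ be the analogous constant for the functions $P_{e,n,M}$, $1\leq M\leq q^n$. By \eqref{eqTrivial},
$$\Lambda_n^{\rm opt}(W)\leq\Lambda_n^{\rm code}(W)\leq\Lambda_n(W)\leq n.$$

In view of Lemma \ref{lemLocal} and \eqref{eqDer}, we need to bound the sum of the second largest entries of the vectors $a^i$. For a channel $U$, put
$$\gamma(U)=\sum_y\min_xU(y|x),\qquad\sigma(U)=\min_{x\neq x'}\|U(\cdot|x)-U(\cdot|x')\|_{TV}.$$

\begin{myprop}\label{propKey}
Let $U_1=\cdots=U_n=U$, where $n\geq2$ and $\gamma(U),\sigma(U)>0$. For every prior on $\X^n$,
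$$\sum_{i=1}^n\sum_{y_{-i}}a^i_{(2)}(y_{-i})\leq1+\frac{e(1+\log n)}{\sigma(U)^2}\sqrt{\frac{n}{\gamma(U)}}.$$
\end{myprop}
\begin{proof}
See Appendix \ref{appKey}.
\end{proof}

\begin{mythe}\label{theLip}
Fix a channel $W$. As $n\to\infty$, we have:
\begin{itemize}
\item If $W$ is not regular, then $\Lambda_n^{\rm code}(W)=\Theta(n)$ and $\Lambda_n(W)=\Theta(n)$.
\item If $W$ is regular, then $\Lambda_n(W)=O(\sqrt n\log n)$ and $\Lambda_n^{\rm opt}(W)=\Omega(\sqrt n)$.
\item If $W$ is regular and one of its rows is a convex combination of the others, then $\Lambda_n(W)=\Theta(\sqrt n\log n)$.
\end{itemize}
\end{mythe}
\begin{proof}
\emph{Channels that are not regular.} Suppose first that $x\neq x'$ have equal rows. Let $\C$ consist of the two constant words with letters $x$ and $x'$, and let $V=[\frac1n\mathrm{Id},(1-\frac1n)W]$. Then $P_{e,\C}(W)=\frac12$ and $P_{e,\C}(V)=\frac12(1-\frac1n)^n$. Hence $\Lambda_n^{\rm code}(W)\geq n/4$.

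Suppose now that $W$ has a zero entry. There are inputs $x,x'$ such that the set $B=\{y:W(y|x)=0\}$ has probability $\beta>0$ under $x'$. Use the pulse-position code, whose $i$th codeword has $x'$ in position $i$ and $x$ elsewhere. An output in $B$ identifies the codeword, so $P_{e,\C}(W)\leq1-\beta$.

For $n\geq2/\beta$, let $\delta=2/(\beta n)$. Obtain $V$ by replacing the row of $x$ with $(1-\delta)W(\cdot|x)+\delta W(\cdot|x')$. Every codeword $c$ satisfies $V^n(y|c)\leq\delta^{-1}V^n(y|x,\ldots,x)$. Therefore
$$1-P_{e,\C}(V)\leq\frac1{n\delta}=\frac\beta2.$$
Since $d(W,V)\leq\delta$, we get $\Lambda_n^{\rm code}(W)\geq\beta^2n/4$.

\emph{The upper bound for regular channels.} Let $d_0=\min\{\sigma(W)/4,\,w/(4q)\}$. If $d(W,V)>d_0$, the quotient defining $\Lambda_n(W)$ is at most $1/d_0$. Assume that $d(W,V)\leq d_0$ and let $U=[tV,(1-t)W]$, so that $d(W,U)\leq d_0$.

Let $e_x$ denote the unit vectors of $\mathbb{R}^{\X}$. For $x\neq x'$ we have
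$$\|U(\cdot|x)-U(\cdot|x')\|_{TV}=\phi_U(e_x+e_{x'})-1.$$
So \eqref{eqPhi} gives $\sigma(U)\geq\sigma(W)/2$. Next, fix $x_0$. For $x\neq x_0$,
$$\sum_y\big(wU(y|x_0)-U(y|x)\big)^+=\phi_U(we_{x_0}+e_x)-1\leq2d_0,$$
because the same expression vanishes for $W$. Moreover,
$$\min_xU(y|x)\geq wU(y|x_0)-\sum_{x\neq x_0}\big(wU(y|x_0)-U(y|x)\big)^+.$$
Summing over $y$ gives $\gamma(U)\geq w/2$.

By Lemma \ref{lemLocal} and Proposition \ref{propKey}, the derivative \eqref{eqDer} is at most
$$\frac qw\Big(1+\frac{4e(1+\log n)}{\sigma(W)^2}\sqrt{\frac{2n}{w}}\Big)d(W,V)$$
in absolute value. Integrating over $t\in[0,1]$ proves the upper bound.

\emph{The lower bound for regular channels.} The capacity $C$ is positive. Take $A$ as in Section II-D, and for large $n$ put
$$M=\lfloor e^{nC-A\sqrt n}\rfloor,\qquad\delta=\frac{6A}{C\sqrt n},\qquad V=[\delta\mathrm{N},(1-\delta)W].$$
Then $P_{e,n,M}(W)\leq\frac14$. With probability tending to one, the number $k$ of positions in which $V$ acts as $W$ satisfies $1\leq k\leq n-3A\sqrt n/C$. In that case $kC+A\sqrt k\leq\log M$. Conditioning on the set of these positions gives $P_{e,n,M}(V)\geq\frac34$ for large $n$. Hence $\Lambda_n^{\rm opt}(W)\geq1/(2\delta)$.

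\emph{The logarithmic factor.} The lower bound in the last item is proved in Appendix \ref{appLog}.
\end{proof}

The last item applies, for example, to a binary symmetric channel with crossover probability in $(0,\frac12)$ and a third input that produces a uniform bit. Taking $V=[\delta\mathrm{Id},(1-\delta)W]$ in the second item gives the following consequence.

\begin{mycor}
Let $W$ be regular. For every $n\geq2$ and every prior on $\X^n$, revealing each transmitted symbol independently with probability $\delta$ lowers the MAP error probability by $O(\delta\sqrt n\log n)$.
\end{mycor}

Thus, on a regular channel, no code benefits from $o(\sqrt n/\log n)$ randomly revealed symbols by more than $o(1)$.

\section{Continuity of error exponents}

The common modulus of continuity of the error exponents of all codes is
$$\omega_W(\delta)=\sup_{V:\,d(W,V)\leq\delta}\;\limsup_{n\to\infty}\;\max_{\C\subset\X^n,\;|\C|\geq2}\;\frac1n\left|\log\frac{P_{e,\C}(V)}{P_{e,\C}(W)}\right|.$$
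The logarithm is read as $0$ if both probabilities vanish, and as $\infty$ if exactly one does.

We first show that a small perturbation of an overlapping channel cannot help much.

\begin{mylem}\label{lemMult}
Let $W$ be overlapping, and suppose that $\eta=q\,d(W,V)/w^2\leq1$. For every prior,
$$P_e(p,V^n)\geq(1-\eta)^nP_e(p,W^n).$$
If $W$ is positive, then also $P_e(p,V^n)\leq(1+\eta)^nP_e(p,W^n)$.
\end{mylem}
\begin{proof}
Consider an output shared by the inputs that carry the two largest entries of $a^i$. It shows that
$$\|\ell^i\|_1-\phi_W(a^i)\geq\sum_yr\big((a^i_xW(y|x))_x\big)\geq w\,a^i_{(2)}.$$
By Lemma \ref{lemLocal}, replacing $W$ with $V$ in position $i$ multiplies each term of the last sum in \eqref{eqPe} by at least $1-\eta$. If $W$ is positive, the factor is also at most $1+\eta$. Replace the $n$ positions in turn.
\end{proof}

A perturbation that fills in a zero entry can do far more harm. To measure it, for $0<s\leq\frac12$ and $U_1=\cdots=U_n=W$ we define
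$$f_s(L)=\|L\|_1^s\,r(L)^{1-s},\qquad F_s(p,W^n)=\sum_yf_s(L(y)).$$
In other words, $F_s$ is the moment of order $1-s$ of the conditional error probability given the output. Therefore
\begin{equation}\label{eqHolder}
P_e(p,W^n)\leq F_s(p,W^n)\leq P_e(p,W^n)^{1-s}.
\end{equation}

\begin{myprop}\label{propFs}
Let $W$ be overlapping and let $K=4q|\Y|^2/w$. If $d(W,V)\leq1/|\Y|$, then for every $0<s\leq\frac12$, every $n$ and every prior,
$$P_e(p,V^n)\leq\big(1+K\,d(W,V)^s\big)^nF_s(p,W^n).$$
\end{myprop}
\begin{proof}
See Appendix \ref{appFs}.
\end{proof}

\begin{mythe}\label{theExp}
Fix a channel $W$. We have:
\begin{itemize}
\item If $W$ is not overlapping, then $\omega_W(\delta)=\infty$ for every $\delta>0$.
\item If $W$ is overlapping, then $\omega_W(\delta)=O\big(\log\log\frac1\delta\big/\log\frac1\delta\big)$ as $\delta\to0$. This order is exact for the Z-channel with rows $(1,0)$ and $(\frac12,\frac12)$.
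\item If $W$ is positive and its rows are not all equal, then $\omega_W(\delta)=\Theta(\delta)$ as $\delta\to0$.
\end{itemize}
\end{mythe}
\begin{proof}
If two rows have disjoint supports, the corresponding repetition code makes no error on $W$. It has a positive error probability on $[\delta\mathrm{N},(1-\delta)W]$. This proves the first item.

Let $W$ be overlapping. Any two codewords share an output word, so $P_{e,\C}(W)\geq(w/q)^n$ whenever $|\C|\geq2$. If $d(W,V)\leq\delta\leq1/|\Y|$, Proposition \ref{propFs} and \eqref{eqHolder} give
$$\frac1n\log\frac{P_{e,\C}(V)}{P_{e,\C}(W)}\leq K\delta^s+s\log\frac qw.$$
For small $\delta$, choose $s=\log\log\frac1\delta/\log\frac1\delta$, so that $\delta^s=1/\log\frac1\delta$. Lemma \ref{lemMult} bounds the left side from below by $-O(\delta)$. This proves the upper bound in the second item.

For the Z-channel, let $V$ have rows $(1-\delta,\delta)$ and $(\frac12,\frac12)$, and use the repetition code. The sum in Chernoff's theorem is $2^{t-1}$ for $W$, and at least $2^{t-1}(1-\delta)(1+\delta^t)$ for $V$. Hence
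$$\omega_W(\delta)\geq\log(1-\delta)+\min_{0\leq t\leq1}\big(t\log2+\log(1+\delta^t)\big).$$
Put $\tau=\log\log\frac1\delta/(2\log\frac1\delta)$. For $t\geq\tau$, the first term in the minimum is at least $\tau\log2$. For $t\leq\tau$, the second is at least $\log\big(1+(\log\frac1\delta)^{-1/2}\big)$, which is larger when $\delta$ is small. So $\omega_W(\delta)=\Omega(\tau)$.

The upper bound in the last item is Lemma \ref{lemMult}. For the lower bound, use the repetition code on two distinct rows, and let $\mu<1$ be the minimum in Chernoff's theorem. For $[\delta\mathrm{N},(1-\delta)W]$, this minimum becomes $(1-\delta)\mu+\delta$.
\end{proof}

For $0<R<\log q$, let $E(R,W)=\limsup_n-\frac1n\log P_{e,n,\lceil e^{nR}\rceil}(W)$ be the reliability function. No formula for it is known in general, but a bound that holds for all codes passes to the best code.

\begin{mycor}
If $W$ is overlapping, then $|E(R,V)-E(R,W)|\leq\omega_W(d(W,V))$ for all $R$ and $V$. In particular, the reliability function is continuous at $W$ in the noisiness metric, uniformly in the rate.
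\end{mycor}

\section{Binary-input channels}

Let $\X=\{0,1\}$ and let $W$ be overlapping. Let $\Y_0$ be the set of outputs that both inputs can produce, and put
$$\mu(t)=\sum_{y\in\Y_0}W(y|0)^tW(y|1)^{1-t},\qquad0\leq t\leq1.$$
The function $\mu$ is either constant or strictly convex. Let $t^*$ be its minimizer on $[0,1]$, with $t^*=\frac12$ if it is constant. Define
$$s^*(W)=\min\{t^*,1-t^*\}.$$

The upper bound in \eqref{eqHolder} can lose an exponential factor. The next proposition shows that, for equiprobable codewords and $s\leq s^*(W)$, the lower bound is tight up to a factor $O(n)$.

\begin{myprop}\label{propMargin}
Let $W$ be an overlapping binary-input channel, and let $0<s\leq s^*(W)$. If $p$ is uniform on a code $\C\subset\X^n$, then
$$F_s(p,W^n)\leq\Big(2+\frac{4en}{w}\log\frac1w\Big)P_{e,\C}(W).$$
\end{myprop}
\begin{proof}
See Appendix \ref{appMargin}.
\end{proof}

\begin{mythe}\label{theBin}
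Let $W$ be an overlapping binary-input channel with a zero entry, and write $s^*=s^*(W)$. Then
$$\lim_{\delta\to0}\frac{\log\omega_W(\delta)}{\log\delta}=s^*.$$
If $s^*>0$, there is a constant $K'$ such that, whenever $d(W,V)\leq1/|\Y|$, every code $\C$ of any blocklength $n$ satisfies
$$P_{e,\C}(V)\leq K'n\,\exp\big(K'n\,d(W,V)^{s^*}\big)\,P_{e,\C}(W).$$
\end{mythe}
\begin{proof}
The last inequality follows from Propositions \ref{propFs} and \ref{propMargin} with $s=s^*$. With Lemma \ref{lemMult}, it gives $\omega_W(\delta)=O(\delta^{s^*})$ when $s^*>0$. When $s^*=0$, the same estimate follows from Theorem \ref{theExp}. It remains to show that $\omega_W(\delta)=\Omega(\delta^{s^*+\eta})$ for every $\eta\in(0,\frac12)$.

Exchanging the inputs does not change $s^*$, so we may assume that $W(y_0|0)=0<W(y_0|1)$ for some $y_0$. Let
$$V(y|x)=(1-\delta)W(y|x)+\delta\,\mathbf{1}_{y=y_0}.$$
Then $d(W,V)\leq\delta$. Since $\mu\leq1$, the function $\mu_V$ associated with $V$ satisfies
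$$\mu_V(t)\geq(1-\delta)\mu(t)+w\delta^t\geq(1-\delta)\mu(t)(1+w\delta^t).$$

Fix a rational $\lambda\in(0,1)$. Take a periodic word in which a fraction $\lambda$ of the letters are $0$, and let $\C$ consist of this word and its complement. Put
$$g_\lambda(t)=\lambda\log\mu(t)+(1-\lambda)\log\mu(1-t).$$
Chernoff's theorem, applied with one period as a letter, gives
$$\omega_W(\delta)\geq\log(1-\delta)+\min_{0\leq t\leq1}\Big(g_\lambda(t)-\min g_\lambda+\lambda\log(1+w\delta^t)+(1-\lambda)\log(1+w\delta^{1-t})\Big).$$

If $\mu$ is constant, take $\lambda=\frac12$. One of $t$ and $1-t$ is at most $\frac12$, so the right side is $\Omega(\sqrt\delta)$.

Otherwise, one of $g_0$ and $g_1$ has $s^*$ as its unique minimizer. By continuity in $\lambda$, there are a rational $\lambda\in(0,1)$ and $\kappa>0$ such that $g_\lambda(t)\geq\min g_\lambda+\kappa$ for all $t\geq s^*+\eta$. Therefore
$$\omega_W(\delta)\geq\log(1-\delta)+\min\big\{\kappa,\;\lambda\log(1+w\delta^{s^*+\eta})\big\}.$$
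This is $\Omega(\delta^{s^*+\eta})$, because $s^*+\eta<1$.
\end{proof}

\begin{mycor}
Every number in $[0,\frac12]$ is the exponent in Theorem \ref{theBin} of some channel with at most three outputs.
\end{mycor}
\begin{proof}
A binary erasure channel with erasure probability in $(0,1)$ has constant $\mu$, so $s^*=\frac12$. For $0\leq s<\frac12$, take the rows $(\frac34,\frac14,0)$ and $(\frac u4,\frac{3u}4,1-u)$, where $\log u=-\log3\cdot\tanh((\frac12-s)\log3)$. Then $\mu(t)=u^{1-t}(3^t+3^{1-t})/4$, and $\mu'(s)=0$.
\end{proof}

\section{Conclusion}

The continuity of the probability of error can be made uniform over codes, but only to a limit set by the structure of the channel. A zero entry or two equal rows make the Lipschitz constant linear in the blocklength. Two rows with disjoint supports destroy the equicontinuity of the error exponents.

Two questions are not settled here. A factor $\log n$ separates our bounds on $\Lambda_n^{\rm code}$ and $\Lambda_n^{\rm opt}$ at regular channels, and our bounds on $\Lambda_n$ at regular channels in which no row is a mixture of the others. Also, for $q\geq3$ we have not determined the exact H\"older exponent at overlapping channels with a zero entry.

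\appendices

\section{Proof of Proposition \ref{propKey}}\label{appKey}

Write $\gamma=\gamma(U)$ and $\sigma=\sigma(U)$. We replace maxima by $\alpha$-norms, as in the information measures of Sibson \cite{Sibson} and Arimoto \cite{Arimoto}, with $\alpha=1+1/\log n$. Define
$$b^i_x=\Big(\sum_{c:\,c_i=x}(\ell^i_c)^\alpha\Big)^{1/\alpha}\geq a^i_x,\qquad J(b)=\sum_y\big\|(b_xU(y|x))_x\big\|_\alpha-\|b\|_\alpha.$$

\emph{Step 1: an upper bound on the sum of the $J(b^i)$.} Let $Q(y)=\min_xU(y|x)/\gamma$. Put $\psi(x,y)=1-Q(y)/U(y|x)$ when $U(y|x)>0$, and $\psi(x,y)=0$ otherwise. Under $U(\cdot|x)$, the variable $\psi(x,\cdot)$ has mean zero and variance at most $1/\gamma$.

Let $T_c(y)=(L_c(y)/\|L(y)\|_\alpha)^{\alpha-1}\in[0,1]$, with $T_c(y)=0$ if $L(y)=0$. Given $c$, the letters $y_i$ are independent, so the Cauchy--Schwarz inequality gives
$$\sum_{c,y}T_c(y)L_c(y)\sum_i\psi(c_i,y_i)\leq\sqrt{n/\gamma}.$$
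On the other hand,
$$L_c(y)\psi(c_i,y_i)=L_c(y)-Q(y_i)\ell^i_c(y_{-i}).$$
We have $\sum_cT_cL_c=\|L\|_\alpha=\|(b^i_xU(y_i|x))_x\|_\alpha$. The vector $T$ has dual norm at most one, so H\"older's inequality gives $\sum_cT_c\ell^i_c\leq\|\ell^i\|_\alpha=\|b^i\|_\alpha$. Summing over $y_i$, then over $y_{-i}$ and $i$, we obtain
\begin{equation}\label{eqJ}
\sum_i\sum_{y_{-i}}J(b^i)\leq\sqrt{n/\gamma}.
\end{equation}

\emph{Step 2: a lower bound on $J$.} Let $b\neq0$ and $\pi_x=(b_x/\|b\|_\alpha)^\alpha$. Write
$$\Big(\sum_x\pi_xU(y|x)^\alpha\Big)^{1/\alpha}=\Sigma\cdot P(y),$$
where $P$ is a probability distribution. Then $J(b)=\|b\|_\alpha(\Sigma-1)$. By Jensen's inequality,
$$\alpha\log\Sigma=\log\sum_{x,y}\pi_xU(y|x)\Big(\frac{U(y|x)}{P(y)}\Big)^{\alpha-1}\geq(\alpha-1)\sum_x\pi_xD\big(U(\cdot|x)\,\|\,P\big).$$
By Pinsker's inequality and the triangle inequality, the divergences of any two different rows from $P$ add up to at least $\sigma^2$. The last sum is therefore at least $\pi_{(2)}\sigma^2$. Since $\Sigma-1\geq\log\Sigma$ and $\alpha/(\alpha-1)=1+\log n$, we get
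$$J(b)\geq\frac{\sigma^2}{1+\log n}\;b_{(2)}\Big(\frac{b_{(2)}}{\|b\|_\alpha}\Big)^{\alpha-1}\geq0.$$

\emph{Step 3: conclusion.} If $b_{(2)}\geq\|b\|_\alpha/n$, the last factor is at least $1/e$. So in all cases
$$b_{(2)}\leq\frac{e(1+\log n)}{\sigma^2}J(b)+\frac{\|b\|_\alpha}{n}.$$
Apply this to $b^i$ and sum over $i$ and $y_{-i}$. The claim follows from \eqref{eqJ}, from $a^i_{(2)}\leq b^i_{(2)}$, and from $\sum_{y_{-i}}\|b^i\|_\alpha\leq\sum_{y_{-i}}\|\ell^i\|_1=1$.

\section{Necessity of the logarithmic factor}\label{appLog}

Let $W$ be regular, and suppose that
$$Q:=W(\cdot|x_0)=\sum_{x\neq x_0}\lambda(x)W(\cdot|x)$$
for a distribution $\lambda$. Let $X\sim\lambda$, and let $Y$ be the corresponding output. Put
$$\imath(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad I=\mathbb{E}\,\imath(X,Y),\qquad v=\mathbb{E}\,\mathrm{Var}\big(\imath(X,Y)\,\big|\,Y\big).$$
The rows are distinct, so $\lambda$ charges at least two inputs. Since $W$ is positive, $\imath$ is bounded and $I,v>0$.

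\emph{The prior.} Let $M=\lceil e^{nI}\rceil$, and draw $C_1,\ldots,C_M$ independently from $\lambda^n$. Give mass $\frac12$ to the word $(x_0,\ldots,x_0)$ and mass $\frac1{2M}$ to each $C_j$, adding the masses of repeated words.

Apply \eqref{eqDer} at $t=0$ with $V=\mathrm{Id}$, for which $\phi_V(a)=\|a\|_1$. For every realization of the prior,
$$\Lambda_n(W)\geq\sum_i\sum_{y\in\Y^n}r\big((a^i_xW(y_i|x))_x\big)\geq n\sum_{y\in\Y^n}\min\Big\{\frac{Q^n(y)}2,\;\frac{\max_jW^n(y|C_j)}{2M}\Big\}.$$
The second inequality holds because no $C_j$ contains the letter $x_0$. Put $R_j=W^n(y|C_j)/Q^n(y)$ and average over the $C_j$. This gives
\begin{equation}\label{eqLog}
\Lambda_n(W)\geq\frac n2\sum_yQ^n(y)\int_0^1\Pr\Big(\max_jR_j>Mt\Big)\,dt.
\end{equation}

\emph{The tail of $R_j$.} We use a change of measure and the Berry--Esseen theorem, as in \cite{PPV}. For fixed $y$, let $S=\sum_i\imath(X_i,y_i)$, where the $X_i$ are independent with laws $P_{X|Y=y_i}$. For every $B>0$,
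$$\Pr(R_1>Mt)=\mathbb{E}\big[e^{-S}\mathbf{1}_{S>\log(Mt)}\big]\geq\frac{e^{-B}}{Mt}\Pr\big(0<S-\log(Mt)\leq B\big).$$

Call $y$ \emph{good} if $|\mathbb{E}S-nI|\leq K_0\sqrt n$ and $nv/2\leq\mathrm{Var}\,S\leq2nv$. By Chebyshev's inequality and the law of large numbers, we can fix $K_0$ so that the good words have $Q^n$-probability at least $\frac12$ for large $n$.

For good $y$, the distribution function of $S$ is within $K_1/\sqrt n$ of the Gaussian one with the same mean and variance. The density of this Gaussian is at least $\kappa/\sqrt n$ within distance $(K_0+1)\sqrt n$ of the mean. Here $K_1,\kappa>0$ do not depend on $n$ or $y$.

Fix $B=(2K_1+1)/\kappa$. For large $n$ and $n^{-1/2}\leq t\leq1$, the interval $(\log(Mt),\log(Mt)+B]$ lies in this range. Its probability is therefore at least $n^{-1/2}$. As the $R_j$ are independent,
$$\Pr\Big(\max_jR_j>Mt\Big)\geq1-\exp\Big(-\frac{e^{-B}}{t\sqrt n}\Big)\geq\frac{e^{-B}}{2t\sqrt n}.$$
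Integrating over $n^{-1/2}\leq t\leq1$ in \eqref{eqLog} gives $\Lambda_n(W)\geq\frac1{16}e^{-B}\sqrt n\log n$.

\section{Proof of Proposition \ref{propFs}}\label{appFs}

Write $f=f_s$ and $\epsilon=|\Y|\,d(W,V)\leq1$. Let $\ell$ be a nonnegative vector indexed by $\X^n$, and let $c^*$ be the index of a largest entry. We prove two inequalities and then combine them.

\emph{First inequality.} If $0\leq L\leq\ell$ entrywise, then
\begin{equation}\label{eqF1}
f(L+\epsilon\ell)\leq f(L)+4\epsilon^sf(\ell).
\end{equation}
We use the subadditivity of $z\mapsto z^s$ and $z\mapsto z^{1-s}$. If $c^*$ also maximizes $L$, then $r(L+\epsilon\ell)=r(L)+\epsilon r(\ell)$. Hence
$$f(L+\epsilon\ell)\leq f(L)+(\epsilon^s+\epsilon^{1-s}+\epsilon)f(\ell)\leq f(L)+3\epsilon^sf(\ell).$$

Otherwise $L_{c^*}\leq r(\ell)$, so $\|L\|_1\leq2r(\ell)$. Put $\Delta=r(L+\epsilon\ell)-r(L)\geq0$. We have $\Delta\leq\epsilon\|\ell\|_1$ and $\Delta\leq r(L+\epsilon\ell)\leq2r(\ell)$. Therefore
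$$f(L+\epsilon\ell)\leq f(L)+\|L\|_1^s\Delta^{1-s}+2\epsilon^sf(\ell).$$
Since $s\leq\frac12$, the middle term is at most
$$(2r(\ell))^s(\epsilon\|\ell\|_1)^s(2r(\ell))^{1-2s}\leq2\epsilon^sf(\ell).$$
This proves \eqref{eqF1}.

\emph{Second inequality.} Fix a position $i$, and put $L^z=(\ell_cW(z|c_i))_c$ for $z\in\Y$. Then
\begin{equation}\label{eqF2}
f(\ell)\leq\frac qw\sum_{z\in\Y}f(L^z).
\end{equation}
Indeed, for some letter $x$, the words $c\neq c^*$ with $c_i=x$ have total weight at least $r(\ell)/q$. Let $\ell'$ be the restriction of $\ell$ to these words and $c^*$. Then $r(\ell')\geq r(\ell)/q$ and $\|\ell'\|_1\geq\|\ell\|_1/q$. If $z$ is an output shared by $x$ and $c^*_i$, then $L^z\geq w\ell'$. Thus $f(L^z)\geq wf(\ell)/q$.

\emph{Conclusion.} By \eqref{eqF1} and \eqref{eqF2},
\begin{equation}\label{eqF3}
\sum_zf(L^z+\epsilon\ell)\leq\big(1+K\,d(W,V)^s\big)\sum_zf(L^z).
\end{equation}
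Take $T$ from Lemma \ref{lemSim}, and let $\widetilde W(y|x)=W(y|x)+\epsilon$. Processing the output cannot lower the MAP error probability. Also, $r$ is monotone and $r\leq f$. Hence
$$P_e(p,V^n)\leq P_e\big(p,(T\circ V)^n\big)\leq\sum_{y\in\Y^n}f\Big(\Big(p(c)\prod_j\widetilde W(y_j|c_j)\Big)_c\Big).$$
By \eqref{eqF3}, replacing $\widetilde W$ with $W$ in one position costs a factor of at most $1+K\,d(W,V)^s$. After $n$ replacements, the sum is $F_s(p,W^n)$.

\section{Proof of Proposition \ref{propMargin}}\label{appMargin}

All words $c,c'$ below belong to $\C$. We compare $L_c$ with $r_c=\sum_{c'\neq c}L_{c'}$, as in Forney's erasure rule \cite{Forney}. Define
$$D_c=\{y:L_c(y)>e\,r_c(y)\},\qquad G_c=\sum_{y\in D_c}L_c^s\,r_c^{1-s}.$$
If $y$ belongs to no $D_c$, then $f_s(L)\leq(1+e)^sr(L)\leq2r(L)$. If $y\in D_c$, then $f_s(L)\leq2L_c^sr_c^{1-s}$. So
$$F_s(p,W^n)\leq2P_{e,\C}(W)+2\sum_cG_c.$$
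Moreover, $\sum_c\min\{L_c,r_c\}\leq2r(L)$. It is therefore enough to prove that, for each $c$,
\begin{equation}\label{eqG}
G_c\leq\frac{en}{w}\log\frac1w\;\sum_y\min\{L_c,r_c\}.
\end{equation}

\emph{Splitting $G_c$ over the positions.} When $L_c(y)$ and $r_c(y)$ are positive, put
$$g_i(y)=\Big(\frac{L_c}{r_c}\Big)^s\sum_{c'\neq c:\;L_{c'}>0}L_{c'}\log\frac{W(y_i|c'_i)}{W(y_i|c_i)}.$$
Put $g_i(y)=0$ otherwise. Because the prior is uniform, the logarithms add up over $i$ to $\log(L_{c'}/L_c)$. On $D_c$, this is less than $-1$. Hence
\begin{equation}\label{eqSplit}
G_c\leq-\sum_i\sum_{y\in D_c}g_i(y).
\end{equation}
Call the set of words with a given $y_{-i}$ a \emph{line}. We now fix $i$ and a line on which $\ell:=\ell^i_c(y_{-i})>0$. On the other lines, $g_i$ vanishes.

\emph{The sum over a whole line is nonnegative.} Let $x=c_i$ and $\bar x=1-x$. Put
$$A=\sum_{c'\neq c:\;c'_i=x}\ell^i_{c'},\qquad B=\sum_{c':\;c'_i=\bar x}\ell^i_{c'}.$$
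Then $g_i(y)=0$ unless $B>0$ and $y_i\in\Y_0$. In that case, with $\xi=W(y_i|\bar x)/W(y_i|x)$,
$$g_i(y)=\ell^sB\,h(\xi)\,W(y_i|x)^sW(y_i|\bar x)^{1-s}\log\xi,\qquad h(\xi)=\Big(\frac{\xi}{A+B\xi}\Big)^s.$$
The function $h$ is nondecreasing, so $h(\xi)\log\xi\geq h(1)\log\xi$. The sum of $g_i$ over the line is thus at least $\ell^sB\,h(1)$ times
$$\sum_{z\in\Y_0}W(z|x)^sW(z|\bar x)^{1-s}\log\frac{W(z|\bar x)}{W(z|x)}.$$
This equals $-\mu'(s)$ if $x=0$, and $\mu'(1-s)$ if $x=1$. Both are nonnegative, since $0<s\leq t^*\leq1-s<1$.

\emph{Restriction to $D_c$.} If every point of the line with $L_c>0$ belongs to $D_c$, then the line contributes a nonpositive amount to the right side of \eqref{eqSplit}.

Otherwise the line contains a point $y^*$ with $0<L_c(y^*)\leq e\,r_c(y^*)$. At this point,
$$\min\{L_c(y^*),r_c(y^*)\}\geq\frac{L_c(y^*)}{e}\geq\frac{w\ell}{e}.$$
On $D_c$ we have $|g_i|\leq L_c^sr_c^{1-s}\log\frac1w\leq L_c\log\frac1w$, and $L_c$ sums to $\ell$ over the line. So the line contributes at most
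$$\ell\log\frac1w\leq\frac ew\log\frac1w\;\min\{L_c(y^*),r_c(y^*)\}.$$
For each $i$, the lines are disjoint. Summing over the lines and over $i$ proves \eqref{eqG}.

\end{document}
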